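# Perceptron Networks Computing Pseudo-Noise Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hadamard matrices built from pseudo-noise sequences are known to induce functions with large variation with respect to perceptrons. We ask whether this hardness belongs to the matrices or already to the sequences. A sequence of period $2^d-1$ is read at a position given by a weighted sum of $d$ input bits. When the bits are the binary digits of the position, every pseudo-noise sequence has variation of order at least $2^{d/4}/d$. For almost all choices of weights, it has variation $2^{d/2-o(d)}$. This exponent is the largest possible and is twice that of the matrix construction. For all weights, two hidden layers of polynomial size suffice.

## 1 Introduction

The variation of a function with respect to perceptrons is the least sum of absolute values of output weights in a one-hidden-layer perceptron network computing it. On the cube $\{0,1\}^d$, every $\{-1,1\}$-valued function has variation at most $2^{d/2+o(d)}$, and a function with $2^d$ independent random values attains this order (cf. [11]). Kůrková [8] gave a constructive lower bound $\sqrt m/\log_2 m$ for functions induced by $m\times m$ Hadamard matrices. On the cube it reads $2^{d/4}/(d/2)$. The construction was developed further in [9, 10], and it is related to the bound of Hajnal et al. [6] for the inner product modulo 2.

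The main example in [8] comes from a pseudo-noise sequence $s$ of period $2^k-1$, whose shifts form the rows of a bordered circulant. The resulting function has $2k$ inputs. Yet away from the border it depends on them only through one position in the sequence, that is, through $k$ bits. This raises a question which, to our knowledge, has not been considered: *is the matrix needed, or is the sequence itself hard to compute?*

We study the functions $s(n_1x_1+\dots+n_dx_d)$ on $\{0,1\}^d$. For $d=k$ and every pseudo-noise sequence, we prove the following.

- If $n_i=2^{i-1}$, so that the network maps a time to the corresponding term of the sequence, the variation is of order at least $2^{d/4}/d$ (Theorem 5).
- For almost all weights $n_i$, the variation is $2^{d/2-o(d)}$ (Theorem 6). In contrast, the matrix function of $d$ variables, with rows and columns in their natural order, has variation $O(d\,2^{d/4})$.
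- For all weights, the function is computed by a polynomial-size network with two hidden layers (Theorem 7). So is the matrix function. In [8], such a representation is given only for the Sylvester matrix.

The closest earlier estimates we know for a sequence as a function of its binary index concern the Legendre symbol, whose correlation with parities is bounded by about $2^{-d/8}$ in [16]. Our method gives about $2^{-d/6}$ for correlation with any perceptron, and it applies to the Legendre symbol as well. It rests on the singular values of the sequence folded into a rectangle. Folded pseudo-noise sequences were studied in [14] for their autocorrelation and window properties. Arithmetic in fields of characteristic two is known to have circuits of small depth [4, 7]; Theorems 5 and 7 determine the exact depth for our problem.

Section 2 fixes notation and Section 3 collects general bounds on variation. Sections 4, 5 and 6 prove the three results in turn. Section 7 states what remains open.

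## 2 Preliminaries

For functions on a finite set $X\subset\mathbb R^d$, let $\langle f,g\rangle:=\sum_{x\in X}f(x)g(x)$. The dictionary $P_d(X)$ of *signum perceptrons* consists of the functions $\operatorname{sgn}(v\cdot x+b)$, where $\operatorname{sgn}(0):=1$. It contains the constants $\pm1$. The *variation* of $f$ is

$$\|f\|_P:=\min\Big\{\sum_i|w_i| \;\Big|\; f=\sum_i w_ig_i,\ g_i\in P_d(X)\Big\}.$$

It does not increase when $f$ is restricted to a subset of $X$. For every $h:X\to\mathbb R$,

$$\langle f,h\rangle\le\|f\|_P\max_{g\in P_d(X)}|\langle g,h\rangle|. \tag{1}$$

For a matrix $M$ with singular values $\sigma_i$, we write $\|M\|_{op}:=\max_i\sigma_i$ and $\|M\|_{tr}:=\sum_i\sigma_i$. For an $N$-periodic sequence $s$, we denote by $C(s)$ the matrix $(s(t+u))_{t,u\in\mathbb Z_N}$.

A *pseudo-noise (PN) sequence of order* $k\ge2$ is a binary linear recurring sequence of order $k$ with least period $N=2^k-1$. It has the form $a_t=\operatorname{Tr}(\beta\alpha^t)$, where $\alpha$ generates the multiplicative group of $\mathbb F_{2^k}$, $\beta\neq0$, and $\operatorname{Tr}$ is the trace to $\mathbb F_2$ [12]. We identify it with the sequence of signs $s(t):=(-1)^{a_t}$, $t\in\mathbb Z$. Shifts of PN sequences are PN sequences.

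For $0<h<N$, writing $1+\alpha^h=\alpha^{h'}$ gives the *shift-and-add property*

$$s(t)s(t+h)=s(t+h')\quad\text{for all }t. \tag{2}$$

The sum of $s$ over a period is $-1$. Hence $C(s)C(s)^T=2^kI-\mathbf 1\mathbf 1^T$, and

$$\|C(s)\|_{op}\le2^{k/2}. \tag{3}$$

For $n\in\mathbb Z^d$, we define $f_{s,n}:\{0,1\}^d\to\{-1,1\}$ by

$$f_{s,n}(x):=s(n\cdot x).$$

The integer with binary digits $x$ is denoted $[x]:=\sum_i2^{i-1}x_i$.

Label the rows and columns of a pseudo-noise matrix from [8] in their natural order by $u,v\in\{0,1\}^k$. The induced function $f_L(u,v)$ equals $1$ if $u=0$ or $v=0$. Otherwise it equals $s([v]\pm[u])$ for a PN sequence $s$, the sign being determined by the direction of the shifts.

## 3 Upper and Lower Bounds on Variation

The three propositions in this section are versions of known arguments. If $t_1<\dots<t_m$ are the values of $v\cdot x$ on $X$, then every function $\varphi$ satisfies

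$$\varphi(v\cdot x)=\frac{\varphi(t_1)+\varphi(t_m)}2+\sum_{j=2}^m\frac{\varphi(t_j)-\varphi(t_{j-1})}2\operatorname{sgn}(v\cdot x-t_j). \tag{4}$$

Together with a Fourier expansion, as in [11], this gives an upper bound.

**Proposition 1.** *Every $f:\{0,1\}^d\to\{-1,1\}$ satisfies $\|f\|_P\le(2d+1)2^{d/2}$. If $s$ is a PN sequence of order $k$ and $n\in\mathbb Z^d$, then also $\|f_{s,n}\|_P\le(2d+1)2^{k/2}$.*

**Proof.** In a function $\cos 2\pi(v\cdot x+b)$ on the cube, we may reduce $v$ modulo 1. Then $v\cdot x\in[0,d]$, and by (4) the variation is at most $2d+1$. By Parseval's identity, a $\{-1,1\}$-valued function on an abelian group of order $K$ has Fourier coefficients of total modulus at most $\sqrt K$. Apply this to $f$ on $\mathbb Z_2^d$ and to $s$ on $\mathbb Z_N$, and take real parts. □

Multiplication by the indicator $1_{u=0}$ does not increase variation. Indeed, for an affine function $\ell$ and large $K$, the product $1_{u=0}\operatorname{sgn}\ell$ is the mean of the two perceptrons $\operatorname{sgn}(\ell\pm K\sum_iu_i)$. Since

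$$f_L=1+(1-1_{u=0})(1-1_{v=0})(f_{s,n}-1)$$

for some $n\in\mathbb Z^{2k}$, we obtain $\|f_L\|_P=O(d\,2^{d/4})$ with $d=2k$. So the exponent $1/4$ in [8] cannot be improved for $f_L$.

Our first tool for lower bounds combines the staircase decomposition used in [8] with the trace norm method of communication complexity [13].

**Proposition 2.** *Let $X=\{x_i\mid 0\le i<A\}\times\{y_j\mid 0\le j<B\}\subset\mathbb R^d$ with $A=2^r$, and identify functions on $X$ with $A\times B$ matrices. Then for every matrix $M$ and every $g\in P_d(X)$,*

$$|\langle M,g\rangle|\le(2r+3)\sqrt{AB}\,\|M\|_{op},\qquad \|M\|_P\ge\frac{\|M\|_{tr}}{(2r+3)\sqrt{AB}}.$$

**Proof.** Let $g=\operatorname{sgn}(v\cdot x+v'\cdot y+b)$, and sort the rows by decreasing $v\cdot x_i$. In each column, the set where $g=1$ is an initial segment. It is a disjoint union of dyadic intervals, at most one of each length $1,2,\dots,2^r$.

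Fix a length and group the columns by the interval of that length which they use. This gives rectangles, of sizes $A_l\times B_l$, with disjoint sets of rows and disjoint sets of columns. The sum of $M$ over them has modulus at most

$$\|M\|_{op}\sum_l\sqrt{A_lB_l}\le\|M\|_{op}\sqrt{AB}.$$

The same bound holds for the sum of all entries. As $g=2\cdot1_{g=1}-1$, the first inequality follows.

The singular value decomposition provides $U$ with $\|U\|_{op}\le1$ and $\langle M,U\rangle=\|M\|_{tr}$. The second inequality follows from (1) and the first one applied to $U$. □

Since a sign matrix has $\|M\|_{tr}\le\sqrt{\min(A,B)\,AB}$, Proposition 2 never yields more than $2^{d/4}$ on the cube. To go further, we expand perceptrons into complex exponentials, a device recently used in learning theory [18]. We write $z^x:=\prod_iz_i^{x_i}$.

**Proposition 3.** *There is an absolute constant $c>0$ such that for every $f:\{0,1\}^d\to\{-1,1\}$ and $F(z):=\sum_xf(x)z^x$,*

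$$\|f\|_P\ge\frac{c\,2^d}{d\log_2(d+1)\,\max_{|z_1|=\dots=|z_d|=1}|F(z)|}.$$

**Proof.** Every perceptron $g$ on the cube has a representation with integer weights and bias of size $2^{O(d\log(d+1))}$ [15]. Thus $v\cdot x+b$ takes integer values in $[-K,K)$, where $\log K=O(d\log(d+1))$.

As a function on $\mathbb Z_{2K}$, the signum has mean zero, and its $j$-th Fourier coefficient has modulus at most $1/|j|$ for $0<|j|\le K$. So $g$ is a combination of functions $z^x$, $|z_i|=1$, with coefficients of total modulus $O(d\log(d+1))$. Now apply (1) with $h=f$. □

## 4 Pseudo-Noise Sequences as Functions of Time

Splitting the digits of the time into low and high ones folds a sequence into a matrix. Its rows need not be orthogonal. The next theorem shows that the fourth moment of its singular values can nevertheless be of the same order as for a Hadamard matrix. The proof is a form of van der Corput differencing, in which each diagonal of a Gram matrix is estimated as a whole.

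**Theorem 4.** *Let $s:\mathbb Z\to\{-1,1\}$ have an odd period $N$, let $s_h(t):=s(t)s(t+h)$, and assume that $\|C(s_h)\|_{op}\le\Lambda$ for $0<h<N$. Let $A,B\ge2$ be powers of two with $AB\le N+1$. Then the singular values of $M:=(s(i+Aj))_{0\le i<A,\,0\le j<B}$ satisfy*

$$\sum_i\sigma_i^4\le A\Big(\frac94B^2+6\Lambda^2\Big),\qquad \max_i\sigma_i^2\le\frac32B+\sqrt{6A}\,\Lambda.$$

**Proof.** Let $J_1:=\{1-B/2,\dots,B-1\}$ and $J_2:=\{0,\dots,B/2-1\}$, and put

$$\mu(j):=\frac2B\operatorname{card}\{(j_1,j_2)\in J_1\times J_2\mid j_1+j_2=j\}.$$

Then $\mu\ge0$, $\mu(j)=1$ for $0\le j<B$, and $\sum_j\mu(j)=\operatorname{card}J_1<3B/2$. Define an $A\times A$ matrix by

$$G_{i,i'}:=\sum_{j\in\mathbb Z}\mu(j)\,s(i+Aj)\,s(i'+Aj).$$

The difference $G-MM^T$ is positive semidefinite. So $\sum_i\sigma_i^4$ is at most the sum of squares of the entries of $G$, and $\max_i\sigma_i^2\le\|G\|_{op}$. The diagonal entries of $G$ lie in $[0,3B/2]$.

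Fix $0<h<A$ and a unit vector $(\gamma_i)_{0\le i<A-h}$. Then

$$\sum_i\gamma_iG_{i,i+h}=\frac2B\sum_{j_1\in J_1}\ \sum_{i}\sum_{j_2\in J_2}\gamma_i\,s_h\big(Aj_1+(i+Aj_2)\big).$$

The numbers $Aj_1$ are distinct modulo $N$, because $A$ is coprime to $N$ and $\operatorname{card}J_1\le N$. The numbers $i+Aj_2$ are distinct elements of $[0,AB/2)$, so they too are distinct modulo $N$. The right-hand side therefore equals $\frac2B\,v^TC(s_h)w$ for vectors with $\|v\|^2\le3B/2$ and $\|w\|^2=B/2$. Its modulus is at most $\sqrt3\,\Lambda$. As $\gamma$ was arbitrary,

$$\sum_iG_{i,i+h}^2\le3\Lambda^2.$$

Summing over $h$ and using symmetry, the squares of the off-diagonal entries of $G$ add up to at most $6A\Lambda^2$. Both estimates follow. □

By (2) and (3), every PN sequence satisfies the hypothesis with $\Lambda=2^{k/2}$.

**Theorem 5.** *Let $s$ be a PN sequence of order $k\ge3$, let $\lceil k/2\rceil<d\le k$, and let $f(x):=s([x])$ on $\{0,1\}^d$.*

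*(i) With $r:=d-\lceil k/2\rceil$, we have $\|f\|_P\ge 2^{r/2}/(6r+9)$. In particular, if $d=k$ is even, then*

$$\|f\|_P\ge\frac{2^{d/4}}{3d+9}.$$

*(ii) If $d=k$, then every perceptron $g$ satisfies $2^{-d}|\langle f,g\rangle|\le4d\,2^{-d/6}$.*

**Proof.** (i) Take $A=2^r$ and $B=2^{\lceil k/2\rceil}\ge\Lambda$. When the $r$ lowest digits index the rows, $f$ is the matrix $M$ of Theorem 4. We have $\sum\sigma_i^2=AB$ and $\sum\sigma_i^4\le9AB^2$. By Hölder's inequality,

$$\|M\|_{tr}\ge\frac{(\sum\sigma_i^2)^{3/2}}{(\sum\sigma_i^4)^{1/2}}\ge\frac{A\sqrt B}3,$$

and Proposition 2 gives the claim.

(ii) Take $A=2^{\lfloor k/3\rfloor}$ and $B=2^k/A$. Theorem 4 gives

$$\frac{\|M\|_{op}^2}{AB}\le\frac3{2A}+\sqrt{6A}\,2^{-k/2}\le5\cdot2^{-k/3}.$$

By Proposition 2, $2^{-k}|\langle f,g\rangle|\le\sqrt5\,(2k/3+3)2^{-k/6}\le4k\,2^{-k/6}$. □

Thus the sequence itself obeys the lower bound of [8] up to a constant factor, whatever its feedback polynomial and initial state. The matrix in part (i) also has rank at least $(\sum\sigma_i^2)^2/\sum\sigma_i^4\ge 2^r/9$. A Gaussian radial unit has rank one, so a shallow Gaussian network computing $f$ needs at least $2^r/9$ units, regardless of its weights.

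Theorem 4 also covers the Legendre symbol modulo an odd prime $N$, with its value at $0$ changed to $1$. Weil's bound $2\sqrt N$ on the Fourier sums of the quadratic character of $t(t+h)$ [20] gives $\Lambda=2\sqrt N+2$. With $d=\lfloor\log_2N\rfloor$, the same proof yields variation $\Omega(2^{d/4}/d)$ and correlation $O(d\,2^{-d/6})$.

## 5 Weights Giving Almost Maximal Variation

We now keep the sequence fixed and vary the weights. The next theorem shows that Proposition 1 is almost always sharp in the exponent.

The $2^d$ values of $f_{s,n}$ are determined by only $d$ random residues, so concentration inequalities for independent values do not apply. Instead we add the inputs one at a time. If a partial sum has become too large, its large values occupy a sparse set, and a random shift is very likely to move this set off itself.

**Theorem 6.** *Let $k$ be sufficiently large, $s$ any PN sequence of order $k$, and $d$ a positive integer. If $n$ is uniformly distributed in $\{0,\dots,2^k-2\}^d$, then with probability at least $1-2^{-\sqrt k}$,*

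$$\|f_{s,n}\|_P\ge2^{\frac12\min(d,k)-7\sqrt{k\log_2k}}.$$

**Proof.** Restricting to a face of the cube, we may assume that $d\le k$. Put $N:=2^k-1$ and $p:=\lceil2\sqrt{k\log_2k}\,\rceil\ge10$. Norms $\|\cdot\|_2$ and $\|\cdot\|_p$ refer to the uniform probability measure on $\mathbb Z_N$. For $z\in\mathbb C^d$ with all $|z_i|=1$, define

$$S_0:=s,\qquad S_i(t):=\frac{S_{i-1}(t)+z_iS_{i-1}(t+n_i)}{\sqrt2}.$$

Then

$$S_i(t)=2^{-i/2}\sum_{x\in\{0,1\}^i}z^x\,s(t+n_1x_1+\dots+n_ix_i).$$

In particular, the polynomial of Proposition 3 is $F(z)=2^{d/2}S_d(0)$.

*Second moments.* Let $\kappa_i$ be $2^{-i}$ times the number of ordered pairs $x,x'\in\{0,1\}^i$ whose weighted sums agree modulo $N$. Appending the same bit to both members of a pair shows that $\kappa_i\le\kappa_{i+1}$. Two distinct vectors have the same sum with probability $1/N$, so $\mathbb E\kappa_d\le2$. (This count goes back to Erdős and Rényi [5].)

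We have $S_i=2^{-i/2}C(s)w$, where $w(u)$ is the sum of $z^x$ over all $x$ with weighted sum $u$. Since $\sum_u|w(u)|^2\le2^i\kappa_i$, inequality (3) gives $\|S_i\|_2^2\le(2^k/N)\kappa_i\le2\kappa_d$. By Markov's inequality, with probability at least $1-4^{1-p}$,

$$\|S_i\|_2\le2^p\quad\text{for all }i\text{ and all }z. \tag{5}$$

*One step.* Fix $z$. By the triangle inequality, always $\|S_i\|_p\le\sqrt2\,\|S_{i-1}\|_p$. Call step $i$ *bad* if

$$\|S_{i-1}\|_p\ge2^p\|S_{i-1}\|_2\quad\text{and}\quad\|S_i\|_p>\|S_{i-1}\|_p.$$

We claim that, given $n_1,\dots,n_{i-1}$, step $i$ is bad with probability at most $2^{1-p}$. We may assume that $S:=S_{i-1}$ is nonzero and satisfies the first condition.

For $a,b\ge0$,

$$\Big(\frac{a+b}{\sqrt2}\Big)^p\le\frac{a^p+b^p}4+2^p(ab)^{p/2}.$$

To check this, let $a\ge b$. If $b\le a/5$, then $(a+b)^2/2\le0.72\,a^2$ and $0.72^{p/2}\le1/4$. Otherwise $(a+b)^2/2\le4ab$. It follows that

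$$\|S_i\|_p^p\le\tfrac12\|S\|_p^p+2^pT,\qquad T:=\frac1N\sum_t|S(t)|^{p/2}|S(t+n_i)|^{p/2}.$$

So a bad step requires $T>2^{-p-1}\|S\|_p^p$. On the other hand, by the Cauchy–Schwarz inequality and the monotonicity of norms,

$$\mathbb E_{n_i}T=\Big(\frac1N\sum_t|S(t)|^{p/2}\Big)^2\le\|S\|_2^2\,\|S\|_p^{p-2}\le4^{-p}\|S\|_p^p.$$

Markov's inequality proves the claim.

*All steps.* Let $Z$ be the set of the $k^d$ vectors $z$ whose coordinates are $k$-th roots of unity. By the claim, any prescribed $p$ steps are all bad for a given $z$ with probability at most $2^{-p(p-1)}$. Since $p(p-1)\ge3k\log_2k$, the probability that some $z\in Z$ has at least $p$ bad steps is at most

$$k^d\,2^d\,2^{-p(p-1)}\le k^{-k}.$$

Suppose that this does not happen and that (5) holds. For large $k$, this event has probability at least $1-2^{-\sqrt k}$.

Fix $z\in Z$, and let $j$ be the last index with $\|S_j\|_p<4^p$. It exists because $\|S_0\|_p=1$. By (5), every step $i\ge j+2$ satisfies the first condition in the definition of a bad step. Such a step increases the norm only if it is bad. Hence at most $p$ steps after $j$ increase the norm, and $\|S_d\|_p\le4^p2^{p/2}$. As $k/p\le p/2$,

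$$|S_d(0)|\le N^{1/p}\|S_d\|_p\le2^{3p}\quad\text{for all }z\in Z.$$

*Passing to all $z$.* For $a,b\in\mathbb C$, there is a $k$-th root of unity $\zeta$ with $|a+b\zeta|\ge(|a|+|b|)\cos\frac\pi{2k}$. Since $F$ is affine in each variable, we can move the coordinates of any unimodular $z$ into $Z$ one at a time. In total, $|F|$ decreases by a factor of at most $(\cos\frac\pi{2k})^{-d}\le2$. Thus $\max|F|\le2^{d/2+3p+1}$, and Proposition 3 gives

$$\|f_{s,n}\|_P\ge\frac{c\,2^{d/2-3p-1}}{k\log_2(k+1)}.$$

For large $k$ this implies the statement. □

So almost any $k$ weights extract from the sequence the variation $2^{k/2-o(k)}$ for which the matrix uses $2k$ inputs. The proof used no property of $s$ other than (3). Taking $d=k$ and combining with Proposition 1, we get the following.

**Corollary 1.** *For every PN sequence $s$ of order $d$ and all but a fraction $o(1)$ of the vectors $n\in\{0,\dots,2^d-2\}^d$,*

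$$\log_2\|f_{s,n}\|_P=\frac d2+O\big(\sqrt{d\log d}\,\big).$$

## 6 Construction of Networks with Two Hidden Layers

The functions considered above become tractable when one layer is added. The construction uses Chinese remaindering and discrete logarithms as in [2], precomputed for a fixed list of factors as in [1]. It saves a layer by summing approximate fractions, in the manner of [3, 17].

**Theorem 7.** *Let $s$ be a PN sequence of order $k$, let $d\le2k$, and let $n\in\mathbb Z^d$. Then $f_{s,n}$ is computed exactly by a network with a linear output, $O(k^6)$ signum perceptrons in the first hidden layer and $O(k^3)$ in the second. All weights and biases are integers of size polynomial in $k$. The same holds for $f_L$.*

**Proof.** Write $\alpha^{n_i}=q_i(\alpha)$, where $q_i$ is a nonzero polynomial of degree less than $k$ with coefficients in $\{0,1\}$. Over the integers, the product $Q_x:=\prod_iq_i^{x_i}$ has degree less than $D:=dk$. Its coefficients $Q_{x,j}$ are nonnegative and have sum at most $k^d$. Put

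$$Y(x):=\sum_{j<D}a_jQ_{x,j},$$

where $a_j=\operatorname{Tr}(\beta\alpha^j)$ is read as $0$ or $1$. Then $0\le Y\le k^d$. By linearity of the trace, $f_{s,n}=(-1)^Y$.

Let $\ell$ range over the $d$ smallest primes exceeding $4D$. By Chebyshev's estimates they are $O(k^2)$. Their product $R$ is odd and at least $4k^d$.

Modulo $\ell$, the polynomials $q_i$ have fewer than $D$ roots altogether. Choose a set $\Omega_\ell\subset\mathbb F_\ell$ of $D$ points avoiding these roots. By Lagrange interpolation, there are constants $c_{\ell,\omega}$ such that for all $x$,

$$Y(x)\equiv\frac R\ell\sum_{\omega\in\Omega_\ell}c_{\ell,\omega}Q_x(\omega)\pmod\ell.$$

Let $y_{\ell,\omega}(x)\in\{0,\dots,\ell-1\}$ be the residue of $c_{\ell,\omega}Q_x(\omega)$. It depends on $x$ only through $v\cdot x$, where $v_i\in\{0,\dots,\ell-2\}$ is the discrete logarithm of $q_i(\omega)$ in $\mathbb F_\ell$. There are $K:=dD=O(k^3)$ pairs $(\ell,\omega)$.

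By the Chinese remainder theorem, $\sum(R/\ell)\,y_{\ell,\omega}=Y+mR$ for an integer $m=m(x)$. As $R$ is odd, $\sum y_{\ell,\omega}+m\equiv Y\pmod2$. Moreover,

$$\sum_{\ell,\omega}\Big(1+\frac1\ell\Big)y_{\ell,\omega}=\Big(\sum_{\ell,\omega}y_{\ell,\omega}+m\Big)+\frac YR.$$

Reduce each summand on the left modulo 2 to a number $\rho_{\ell,\omega}\in[0,2)$. Then $\sum\rho_{\ell,\omega}=J+Y/R$, where $J\in\{0,\dots,2K-1\}$ has the parity of $Y$, and $0\le Y/R\le1/4$. Consequently

$$W(x):=\sum_{\ell,\omega}2\lfloor2K\rho_{\ell,\omega}(x)\rfloor\quad\text{satisfies}\quad J-\frac12<\frac W{4K}\le J+\frac14.$$

Each summand of $W$ is a function of one linear form $v\cdot x$, which takes at most $d\ell$ values. The values of the summand are even integers in $[0,8K)$. By (4), $W$ is a combination of $O(Kdk^2)=O(k^6)$ perceptrons with polynomially bounded integer coefficients. They form the first hidden layer.

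For an integer $j$, the unit $\operatorname{sgn}(W-4Kj+2K)$ equals $1$ exactly when $j\le J$. Hence

$$f_{s,n}=(-1)^J=\sum_{j=1}^{2K-1}(-1)^j\operatorname{sgn}(W-4Kj+2K),$$

which gives the second hidden layer and the output.

For $f_L$, subtract $8K^2(1_{u=0}+1_{v=0})$ from $W$, using two more units in the first layer. On the border, all units of the second layer then equal $-1$, and the output is $1$. □

We can now settle the depth needed to compute a PN sequence from its time index. Consider circuits of signum perceptrons, including the output unit, with polynomial size and polynomially bounded integer weights.

**Corollary 2.** *For any choice of a PN sequence $s$ of each order $k$, the functions $s([x])$ on $\{0,1\}^k$ have such circuits of depth three, but not of depth two.*

**Proof.** Depth three is given by Theorem 7. For depth two we use the discriminator argument of [6]. If $f=\operatorname{sgn}(\sum_iw_ig_i)$ with integers $w_i$, then $f\cdot(1+2\sum_iw_ig_i)\ge1$ everywhere. Summing over the cube and applying Theorem 5(ii) gives $1+2\sum_i|w_i|\ge2^{k/6}/(4k)$. □

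## 7 Discussion

The hardness of pseudo-noise matrices for shallow perceptron networks is already present in the sequences. The circulant arrangement in fact limits it. Measured against the number of inputs, the matrix has exponent exactly $1/4$, the sequence read through binary digits has exponent at least $1/4$, and the sequence read through typical weights has the maximal exponent $1/2$. In the last case the function is specified by $O(d^2)$ bits and has a small network with two hidden layers, yet its variation has the same exponent as that of a completely random function.

Two questions are not settled here. First, for the binary weights $n_i=2^{i-1}$ we have only placed the exponent between $1/4$ and $1/2$. The proof of Theorem 6 needs a fresh random shift at each step and does not apply to them.

Second, our bounds for perceptrons concern the total size of output weights, not the number of units alone. For the Sylvester matrix, an exponential lower bound on the number of units with unrestricted weights was recently obtained by Tomar [19]. We do not know whether such a bound holds for pseudo-noise sequences.
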